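# Minimum Complexity Pursuit: A Simpler Stability Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum complexity pursuit recovers a signal from random linear measurements knowing only that the signal has a short description. The stability theorem of Jalali, Maleki and Baraniuk states that, with $8r$ measurements per bit of complexity and noise variance $\sigma^2$, the squared error is at most $\sigma^2/(2(\sqrt r-1)^2)$ with probability tending to one. We derive stability from one exponential moment and Markov's inequality. For every $r>1$ this gives a smaller error bound than the original argument supports, and for $r\le 36$ it gives the stated constant. For large $r$, counting candidates cannot give that constant. We obtain it for all $r>36$ from a covering property of Kolmogorov complexity.

## I. Introduction

A universal compressor exploits the structure of its input without being told what that structure is. Can a decoder do the same with undersampled linear measurements, and can it tolerate noise? Minimum complexity pursuit (MCP), introduced by Jalali and Maleki [1], addresses the first question by searching among signals of low Kolmogorov complexity. Jalali, Maleki and Baraniuk [2, Theorem 2] address the second. Their proof controls five events with eight parameters and then solves a quadratic inequality.

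In this paper we replace that argument with a calculation of a few lines. The residual of each candidate, compared with that of the true signal, has an exponential moment that can be computed exactly. Summing over the candidates bounds the squared error by $0.76\sigma^2/r$ for every $r>1$. The same calculation proves the theorem with its stated constant for $r\le36$.

The argument in [2] drops a numerical factor, and with that factor restored it does not reach the stated constant for any $r$. The short calculation therefore replaces all that the argument establishes. To prove the stated constant for $r>36$ as well, we add a second, longer argument. We know of no earlier valid proof of that case.

Section II fixes the notation, and Section III describes the estimator. Section IV proves the theorem. Section V discusses earlier work, and Section VI concludes. Appendix A proves two lemmas that are needed only when $r>36$.

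## II. Definitions

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\Phi$ for the standard normal distribution function. Limits are taken as $n\to\infty$. The abbreviation w.h.p. means with probability tending to one, and $o_P$ and $O_P$ denote orders in probability.

For $x\in[0,1]^n$, let $[x]_m$ be the result of truncating each coordinate to $m$ binary digits. We call such vectors *grid points* and identify them with strings of $nm$ bits. Throughout, $m=\lceil\log_2 n\rceil$, so that $\|x-[x]_m\|\le n^{-1/2}$.

### B. Kolmogorov complexity

Let $K$ be plain or prefix Kolmogorov complexity for a fixed optimal universal machine [3]. Fewer than $2^{k+1}$ strings have complexity at most $k$, and they can be enumerated given $k$.

Fix a sequence in $[0,1]^\infty$, and let $x_o$ consist of its first $n$ coordinates. Put

$$k=K([x_o]_m),\qquad \mathcal C=\{\text{grid points } q\in[0,1]^n: K(q)\le k\}.$$

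In the notation of [2], $k=\kappa_{m,n}m$. We have $|\mathcal C|<2^{k+1}$. Also $k\to\infty$, because the strings $[x_o]_m$ are distinct for different $n$.

## III. Minimum complexity pursuit

Fix $r>1$ and $\sigma>0$, and let $d=\lceil 8rk\rceil$. We observe $y=Ax_o+\sigma z$, where all entries of $A\in\mathbb R^{d\times n}$ and $z\in\mathbb R^d$ are independent $\mathcal N(0,1)$ variables. The estimator $\hat x$ of [2] solves

$$\min_{x\in[0,1]^n}\ \|y-Ax\|\qquad\text{subject to}\qquad K([x]_m)\le k. \tag{1}$$

The minimum need not be attained, so we allow any measurable feasible $\hat x$ whose residual norm is within $1$ of the infimum.

*Remark 1.* Although [2] declares its logarithms to be natural, its proof uses $2^{-m}\le 1/n$. This is why we take base two. With $m=\lceil\ln n\rceil$ the theorem fails for some minimizers, as follows.

Of the signals $(0,0,\dots)$ and $(\frac12,0,0,\dots)$, one, say $x_o$, is at least as complex as the other, $q$, for infinitely many $n$. Here $d=O(\log n)$. Let $c$ be the center of the quantization cell of $q$, and put $x=c+A^T(AA^T)^{-1}(y-Ac)$. Both $\|y-Ac\|$ and the largest column norm of $A$ are $O_P(\sqrt{\log n})$, while $\|(AA^T)^{-1}\|=O_P(1/n)$. Hence $\|x-c\|_\infty=O_P(n^{-1}\log n)=o_P(2^{-m})$. Thus w.h.p. $x$ is feasible with zero residual, yet its error tends to $1/2$ however small $\sigma$ is.

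## IV. Stability analysis of MCP

**Theorem 1** (stated in [2, Theorem 2]). *For every $r>1$,*

$$\mathrm P\left(\|\hat x-x_o\|^2>\frac{\sigma^2}{2(\sqrt r-1)^2}\right)\to0 .$$

When $d=8rk$, this threshold equals $2\kappa_{m,n}m\sigma^2/(\rho d)$ with $\rho=(1-r^{-1/2})^2/2$, which is the form used in [2]. We begin with the following bound.

**Proposition 1.** *For every $r>1$,*

$$\|\hat x-x_o\|^2\le 4\sigma^2\left(2^{1/(4r)}-1\right)+o_P(1).$$

*Proof:* Let $\mathcal H=(\mathcal C-x_o)/\sigma$ and $\hat h=([\hat x]_m-x_o)/\sigma\in\mathcal H$. The gain in fit from replacing $x_o$ with $x_o+\sigma h$ is

$$G(h)=\|z\|^2-\|z-Ah\|^2=2\langle z,Ah\rangle-\|Ah\|^2 .$$

Since $\mathrm E\|A\|^4\le \mathrm E\operatorname{tr}\big((A^TA)^2\big)=nd(n+d+1)$, truncating any $x$ changes $\|y-Ax\|$ by at most $\|A\|/\sqrt n=o_P(\sqrt d)$. The signal $x_o$ and all points of $\mathcal C$ are feasible in (1), and $\|z\|=O_P(\sqrt d)$. Therefore

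$$G(\hat h)\ge\max\Big\{0,\ \max_{\mathcal H}G\Big\}-o_P(k). \tag{2}$$

For fixed $h$, integrating over $z$ and then over $Ah\sim\mathcal N(0,\|h\|^2I_d)$ gives

$$\mathrm E\,e^{G(h)/4}=\mathrm E\,e^{-\|Ah\|^2/8}=\left(1+\|h\|^2/4\right)^{-d/2}. \tag{3}$$

Hence $\sum_{h\in\mathcal H}(1+\|h\|^2/4)^{d/2}e^{G(h)/4}$ has mean $|\mathcal H|<2^{k+1}$. By Markov's inequality it is w.h.p. at most $k2^{k}$. Keeping only the term $h=\hat h$ and using (2), we get

$$\frac d2\ln\left(1+\|\hat h\|^2/4\right)\le k\ln2+o_P(k).$$

The claim follows because $2k/d\le1/(4r)$ and $\|\hat x-x_o\|\le\sigma\|\hat h\|+n^{-1/2}$. $\square$

*Proof of Theorem 1 for $r\le36$:* The inequality $e^u-1\le u/(1-u)$ for $0\le u<1$ gives

$$4\left(2^{1/(4r)}-1\right)<\frac{0.7}{r-1}\qquad(r>1). \tag{4}$$

The right side is at most $1/(2(\sqrt r-1)^2)$ exactly when $1.4(\sqrt r-1)\le\sqrt r+1$, that is, when $r\le 36$. $\square$

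*Remark 2.* For large $r$, the size of $\mathcal C$ alone does not imply Theorem 1. Replace $\mathcal H$ by $\{0,se_1,\dots,se_{2^k}\}$, with orthonormal $e_j$ and $s^2=0.6/r$, and put $\beta=(\ln2)/(4r)$. The index maximizing $\langle z,Ae_j\rangle$ satisfies $G(se_j)/d\to2s\sqrt\beta-s^2(1+\beta)$ in probability. For large $r$ this limit is positive, so least squares has squared error $0.6\sigma^2/r$, above the threshold.

The remaining case therefore uses a property of $K$. We show that a large error would place the data in a small enumerable set, and that a few grid points would often fit the data better than all of $\mathcal C$. Lemma 1 rules this out.

*Proof of Theorem 1 for $r>36$:* Put $\theta=(8r)^{-1/2}$, so that $\theta^2<1/288$ and $k\le\theta^2d\le k+1$.

**Step 1: typical behavior.** Apply a rotation, depending only on $z$, that takes $z$ to the positive first axis. Let $g$ be the first row of the rotated $A$, and let $B$ consist of the other rows. Then $g$, $B$ and $z$ are independent and standard Gaussian, and

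$$G(h)=2\|z\|\langle g,h\rangle-\|Ah\|^2,\qquad \|Ah\|^2=\langle g,h\rangle^2+\|Bh\|^2. \tag{5}$$

W.h.p., every $h\in\mathcal H$ satisfies

$$\langle g,h\rangle\le\sqrt{1.4k}\,\|h\|,\qquad \|Ah\|^2\ge(1-2\theta)d\|h\|^2. \tag{6}$$

Indeed, for a single $h$ the Chernoff bounds on the two failure probabilities are $e^{-0.7k}$ and $e^{-\theta^2d}$, and $\ln 2<0.7$. By Proposition 1 and (4), w.h.p. we also have $\|\hat h\|^2\le0.72/r$, that is, $\|\hat h\|\le2.4\theta$.

Split the measurements into halves $(A_i,z_i,y_i)$, $i=1,2$, with $d_1=\lfloor d/2\rfloor$ and $d_2=\lceil d/2\rceil$ rows. Let $G_i$ be the gain computed from half $i$, and let $\mathcal H_0=\{h\in\mathcal H:\|h\|\le1\}$.

The Gaussian Poincaré inequality says that an $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$ [4]. The function $\min_{\mathcal H_0}\|z-Ah\|$ is $\sqrt2$-Lipschitz in $(z,A)$ and is $O_P(\sqrt d)$, and the same holds for each half. So there are deterministic numbers $\Gamma,\Gamma_1,\Gamma_2$ with

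$$\max_{\mathcal H_0}G=\Gamma+o_P(k),\qquad \max_{\mathcal H_0}G_i=\Gamma_i+o_P(k). \tag{7}$$

Since $\hat h\in\mathcal H_0$ w.h.p., (2) shows that $G(\hat h)$ and $\max_{\mathcal H}G$ both equal $\Gamma+o_P(k)$, and that we may take $\Gamma\ge0$.

**Step 2: consequences of a large error.** Suppose that, along a subsequence, the event $\mathcal F$ in Theorem 1 has probability bounded away from zero. We work along this subsequence and discard events of vanishing probability.

On $\mathcal F$ we have $\|\hat h\|\ge2\theta/(1-\sqrt8\,\theta)-o(1)$. So (6) gives, for a constant $c>1$,

$$\|A\hat h\|^2\ge2c\,\theta d\,\|\hat h\|\ge4k. \tag{8}$$

Put $t=\langle g,\hat h\rangle$. By (5), $2\|z\|t=G(\hat h)+\|A\hat h\|^2$, and $\|z\|=\sqrt d+O_P(1)$. With (2) and (8), this yields

$$t>\sqrt k\,\|\hat h\|\quad\text{on }\mathcal F. \tag{9}$$

With (6), (8) and $\|\hat h\|\le2.4\theta$, the same identity yields $G(\hat h)\le4.8(\sqrt{1.4}-1)k+o_P(k)$ on $\mathcal F$. Since $\Gamma$ is deterministic, $\Gamma\le0.9k$ for large $n$.

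**Step 3: the halves can be fitted well separately.** Take disjoint blocks $B_1,B_2$ of $B$ with $d_1-1$ and $d_2-1$ rows. By (5) applied to half $i$, the process

$$\tilde G_i(h)=2\|z_i\|\langle g,h\rangle-\langle g,h\rangle^2-\|B_ih\|^2$$

has the same law as $G_i$, so it also obeys (7). Moreover $\|z_1\|+\|z_2\|=\sqrt2\|z\|+O_P(1)$. Evaluating both processes at $\hat h$ on $\mathcal F$ gives

$$\begin{aligned}\Gamma_1+\Gamma_2&\ge2\sqrt2\|z\|t-\|A\hat h\|^2-t^2-o_P(k)\\&=\sqrt2\,G(\hat h)+(\sqrt2-1)\|A\hat h\|^2-t^2-o_P(k).\end{aligned}$$

Here $t^2\le1.4k(2.4\theta)^2\le0.028k$. By (8), for large $n$,

$$\Gamma_1+\Gamma_2\ge\sqrt2\,\Gamma+1.62k. \tag{10}$$

**Step 4: a few points outperform $\mathcal C$.** Define $\lambda\in(0,1)$ by $\lambda^2k=1.01\Gamma+0.05k$. Apply Lemma 2 to $\mathcal T=\{h/\|h\|:h\in\mathcal H,\ \|h\|\ge\theta\}$. By (9), we obtain a deterministic $\mathcal S\subseteq\mathcal T$, of size at most $e^{0.7\lambda^2k+o(k)}$, for which the event

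$$\mathcal F'=\Big\{\max_{u\in\mathcal S}\langle g,u\rangle>\lambda\sqrt k\Big\}$$

has probability bounded away from zero. The maximizing $u$ depends only on $g$, so $\|Bu\|^2=d+o_P(k)$. On $\mathcal F'$, (5) and (6) then give

$$G(\lambda\theta u)\ge(1-1.4\theta^2)\lambda^2k-o_P(k)\ge\Gamma+0.04k. \tag{11}$$

For each $u\in\mathcal S$, the point $x_o+\sigma\lambda\theta u$ lies on a segment from $x_o$ to a point of $\mathcal C$, and hence in $[0,1]^n$. Let $v_u$ be its truncation. As in (2), truncation costs only $o_P(k)$ in (11).

**Step 5: contradiction.** Apply Lemma 1 with

$$a=\lceil\sigma^2(d-\Gamma-0.02k)\rceil,\qquad b=\lceil\sigma^2(d-\sqrt2\,\Gamma-1.6k)\rceil,\qquad s=d-0.02k .$$

By (7), (10) and (11), on $\mathcal F'$ one of the events $\mathcal E_{v_u}$ of that lemma occurs. Also $\|z\|^2\ge s$ w.h.p. A union bound over $\mathcal S$ gives

$$\mathrm P(\mathcal F')\le o(1)+\exp\Big(0.707\,\Gamma+0.035k+k\ln2-\frac{\Gamma}{\sqrt2}-0.79k+o(k)\Big).$$

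Since $\Gamma\ge0$ and $0.707<1/\sqrt2$, the exponent is at most $-0.05k$ for large $n$. Thus $\mathrm P(\mathcal F')\to0$, contradicting Step 4. $\square$

## V. Related work

The estimator and the statement of Theorem 1 come from [2]. The proof there bounds the quantized error $\Delta$ by using $\|A\Delta\|^2\le2\sigma|\langle z,A\Delta\rangle|$, up to quantization terms. With its choices $t_1=2\sigma\sqrt{2kd(1+t_2)}$ and $t_2=t_4=r^{-1/2}$, this leads to

$$\|\Delta\|\le4\sigma\,\frac{\sqrt{1+t_2}}{1-t_4}\sqrt{\frac{2k}{d}}+o(1).$$

The factor $4$ is absent from the bound displayed in [2]. With it, the bound on the squared error is $8(1+r^{-1/2})$ times the threshold of Theorem 1.

The authors' later version [5, Theorem 3] states the threshold $9\sigma^2/r$, with an explicit failure probability and a slightly different definition of complexity. By convexity, the constant in Proposition 1 is at most $4(2^{1/4}-1)\sigma^2/r<0.76\sigma^2/r$. Jalali and Maleki [6] give related bounds for general compression codes.

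The method behind Proposition 1 is classical. Identity (3) computes a Bhattacharyya coefficient, and summing normalized square roots of likelihood ratios is the method of Barron and Cover [7]. Kawakita and Takeuchi [8] review it for random designs. Our contribution in that part is its application to (1).

Lemma 1 adapts an idea of Vereshchagin and Vitányi [9, Theorem 2]: sets selected by an online covering algorithm have low complexity, because their indices describe them. The greedy selection in both lemmas follows the pattern of Feinstein's maximal code construction [10]. Donoho's observation that minimum complexity estimates resemble posterior samples [11] suggested to us that they could do better than a general codebook allows. Lemma 2 is a one-sided relative of the sparsification results for Gaussian suprema in [12], [13]. None of these results is used in our proofs.

## VI. Conclusion

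The stability of MCP follows from one Gaussian integral and a count of short programs. This gives squared error below $0.76\sigma^2/r$ for every $r>1$, and it gives the constant stated in [2] for $r\le36$. That constant is also correct for $r>36$, where our proof uses the additional fact that the short descriptions can be enumerated.

## Appendix A

**Lemma 1** (covering). *Let $a,b=O(k)$ be positive integers. For a grid point $v$, let $\mathcal E_v$ be the set of $(A,y)$ such that*

1. *$\|y-Av\|^2<a$, and $\|y-Aq\|^2>a$ for all $q\in\mathcal C$;*
2. *$\|y_1-A_1q_1\|^2+\|y_2-A_2q_2\|^2<b$ for some $q_1,q_2\in\mathcal C$.*

*Then, uniformly in $v$ and $s$,*

$$\mathrm P\left(\mathcal E_v,\ \|z\|^2\ge s\right)\le2^{k+o(k)}\,e^{(b/\sigma^2-s)/2}.$$

*Proof:* Let $\mu$ be the product of the law of $A$ and Lebesgue measure in $y$. Let $V$ be the volume of a ball of radius $\sqrt b$ in $\mathbb R^d$, and put $j=k+\lceil\sqrt k\rceil$.

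To avoid spending bits on $n$, hold $k,d,a,b$ fixed and consider all ambient dimensions at once, each with its own grid, set $\mathcal C$ and measure $\mu$. There are fewer than $4^{k+1}$ pairs $(q_1,q_2)$ in total. So the sets defined by condition 2 have total measure less than $4^{k+1}V$.

Build a list $\mathcal D$, initially empty. Define $\mathcal E_v(\mathcal D)$ like $\mathcal E_v$, but let $q$ in condition 1 range over the members of $\mathcal D$ having the dimension of $v$. Search all grid points in parallel for a $v$ with $\mu(\mathcal E_v(\mathcal D))>2^jV$. Whenever one is found, append it and restart the search. This procedure is effective. The set $\mathcal E_v(\mathcal D)$ is an enumerable union of sets given by finitely many strict rational polynomial inequalities, so its measure can be approximated from below using rational boxes.

By condition 1, the sets that cause successive additions are disjoint. Hence at most $2^{2k+2-j}$ points are ever appended. Each is computable from its index and $k,d,a,b$, so its complexity is at most $k-\sqrt k+O(\log k)$. This is at most $k$ for large $n$. The final list therefore satisfies $\mathcal E_v\subseteq\mathcal E_v(\mathcal D)$, and since no further point is found,

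$$\mu(\mathcal E_v)\le2^jV\qquad\text{for every }v.$$

Where $\|z\|^2\ge s$, the density of $(A,y)$ with respect to $\mu$ is at most $(2\pi\sigma^2)^{-d/2}e^{-s/2}$. Integrating the $\mathcal N(0,\sigma^2I_d)$ density over the centered ball shows that $V\le(2\pi\sigma^2)^{d/2}e^{b/(2\sigma^2)}$. Multiplying these bounds proves the lemma. $\square$

**Lemma 2** (thinning). *Let $g$ be a standard Gaussian vector, let $\mathcal T$ be a set of at most $2^{k+1}$ unit vectors, and let $0<\lambda<1$. Put $\delta=\mathrm P(\max_{u\in\mathcal T}\langle g,u\rangle>\sqrt k)$. There is $\mathcal S\subseteq\mathcal T$ with $|\mathcal S|\le e^{0.7\lambda^2k+O(\sqrt k)}$, uniformly in $\lambda$, such that*

$$\mathrm P\Big(\max_{u\in\mathcal S}\langle g,u\rangle>\lambda\sqrt k\Big)\ge\min\left\{\tfrac14,\ \delta-2^{k+1}e^{-0.7k}\right\}.$$

*Proof:* Let $\gamma$ be the law of $g$. We use Ehrhard's inequality [14]: for nonempty convex Borel sets $\mathcal U,\mathcal V$,

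$$\Phi^{-1}\big(\gamma(\lambda\mathcal U+(1-\lambda)\mathcal V)\big)\ge\lambda\Phi^{-1}(\gamma(\mathcal U))+(1-\lambda)\Phi^{-1}(\gamma(\mathcal V)).$$

Put $p=\Phi(-1-\lambda\sqrt{1.4k})$. Keep adding vectors $u\in\mathcal T$ to $\mathcal S$ as long as some half-space $\{\langle g,u\rangle>\lambda\sqrt k\}$ covers more than $p$ of the mass not yet covered. Then $|\mathcal S|\le1/p$, which is the required size. Let $\mathcal W$ be the convex set left uncovered. If $\gamma(\mathcal W)\le3/4$, we are done.

Otherwise fix $u\in\mathcal T$, and put $\mathcal W_t=\mathcal W\cap\{\langle g,u\rangle>t\}$ and $f(t)=\Phi^{-1}(\gamma(\mathcal W_t))$. Then $f(0)\ge\Phi^{-1}(1/4)>-1$, and

$$\lambda\mathcal W_{\sqrt k}+(1-\lambda)\mathcal W_0\subseteq\mathcal W_{\lambda\sqrt k}.$$

If $\mathcal W_{\sqrt k}$ is nonempty, the stopping rule and Ehrhard's inequality give

$$-1-\lambda\sqrt{1.4k}\ \ge\ f(\lambda\sqrt k)\ \ge\ \lambda f(\sqrt k)-1 .$$

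So in all cases $\gamma(\mathcal W_{\sqrt k})\le\Phi(-\sqrt{1.4k})\le e^{-0.7k}$. Summing over $u\in\mathcal T$ yields $\delta\le1-\gamma(\mathcal W)+2^{k+1}e^{-0.7k}$. $\square$
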